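\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algorithm}[thm]{Algorithm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\mathrm{Eff}}

\begin{document}

\title{The complexity of exchange algorithms for Bayesian $T$-optimal designs on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dette, Melas and Guchenko compute Bayesian $T$-optimal discriminating designs by inserting all local maxima of the sensitivity function and reoptimizing the weights. We study the number of iterations of this method when the design space is an interval and inserted points are retained. If the models are polynomials of degree at most $d$ in the predictor and the method starts from a Chebyshev grid, then efficiency $1-\eps$ is reached after $O(d^2\log(e/\eps))$ iterations. The constant is absolute, and the order is sharp in the worst case as $\eps\to0$. For uniformly bounded analytic models, $O(\log^3(e/\eps))$ iterations give an error of at most $\eps$. These bounds hold for every prior and any number of comparisons, and they need no uniqueness or nondegeneracy assumption. Both features of the method are essential. If only the global maximum is inserted, the number of iterations can be exponential in $d$. If points of weight zero are deleted at once, as in the original proposal, and least squares fits are not everywhere unique, the iterates can converge to a non-optimal design.
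\end{abstract}

\section{Introduction}

The $T$-optimality criterion of Atkinson and Fedorov (1975) is a standard tool for planning experiments that discriminate between regression models. Its Bayesian version protects against misspecified parameters, but the optimal designs can rarely be found explicitly. Their computation is difficult, because every evaluation of the criterion requires many nonlinear least squares fits, and because the criterion may fail to be differentiable where a fit is not unique.

The algorithm of Atkinson and Fedorov (1975) moves a small amount of mass to the global maximum of a sensitivity function, and it is slow [see Braess and Dette (2013)]. Dette, Melas and Guchenko (2015) proposed to insert \emph{all} local maxima and then to optimize all weights. They solved problems with up to $246$ model comparisons within seconds. They also stated a convergence theorem, but no rate. The question left open is whether the method is provably fast, and for what reason.

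The same question arises for related procedures in optimal design [see Yang et al. (2013)], in the estimation of mixing distributions [see Wang (2007)] and in semi-infinite programming [see Hettich and Kortanek (1993)]. For criteria with bounded curvature, conditional gradient arguments give a global bound of $O(1/\eps)$ iterations [see Jaggi (2013)]. Schmid et al. (2024) prove a sublinear rate for adaptive discretization, and a linear rate for strongly convex criteria on finite design spaces. Mogalle et al. (2022) establish convergence for the $T$-criterion under regularity assumptions. Geometric convergence on a continuous design space is known under additional structure. For the Remez algorithm this is the Haar condition [see Cheney (1966)]. The work closest to ours is Flinth et al. (2021), who insert and retain all violated local maxima in a total variation minimization problem. They obtain geometric convergence after an initial phase, provided that the solution is unique and nondegenerate. Results of this type for the insertion of single points are due to Pieper and Walter (2021) and Bredies et al. (2024). In each case the geometric rate depends on the conditioning of the solution.

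In this paper we show that on an interval no assumption on the solution is needed, provided that the inserted points are retained. Suppose that the sensitivity functions are bounded by one and can be approximated within $\eps/16$ by polynomials of degree $n$. Then the error is at most $\eps$ after
\begin{equation}\label{intro}
C\,nL\min\{n,L\}\quad\text{iterations},\qquad L=\log(e/\eps),
\end{equation}
where $C$ is an absolute constant. The algorithm does not use $n$ or the approximating polynomials. The prior, the number of comparisons and the dimensions of the parameters do not enter. Polynomial complexity is familiar for ellipsoid and interior point methods, but we know of no earlier global bound of this kind for an exchange method. We count iterations, each of which solves the design problem on the current set of points. The cost of the global least squares fits within an iteration is not addressed.

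The proof starts from the observation behind the linear programming algorithm of Clarkson (1995): as long as the current design is not optimal, the inequality in the equivalence theorem fails at a support point of an optimal design. Clarkson adds all violated constraints, which is impossible for a continuum of constraints. We show that on an interval one point from each interval of violation is enough.

Section 2 introduces the criterion, and Section 3 contains the bound \eqref{intro} and its consequences for polynomial, analytic and differentiable models. In Section 4 we give three examples. The first shows that the rate for polynomial models is sharp. The second shows that inserting only the global maximum can take exponentially many iterations. The third shows that immediate deletion can destroy convergence, so that the convergence theorem of Dette et al. (2015) needs an additional hypothesis. All proofs are given in Section 5. Numbered statements of Dette et al. (2015) refer to the arXiv version.

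\section{Bayesian $T$-optimal discriminating designs}

Let $\eta_1(x,\theta_1),\dots,\eta_\nu(x,\theta_\nu)$ be competing regression functions on the design space $\X=[-1,1]$. The following assumption is made throughout.

\begin{assumption}
Each parameter set $\Theta_i$ is a compact subset of a Euclidean space, and $\eta_i$ is continuous on $\X\times\Theta_i$.
\end{assumption}

A design is a probability measure $\xi$ on $\X$. Given priors $\mathcal P_i$ on $\Theta_i$ and weights $p_{i,j}\ge0$ with sum one, the Bayesian $T$-criterion is
\begin{equation}\label{crit}
T(\xi)=\sum_{i,j}p_{i,j}\int_{\Theta_i}\min_{\theta\in\Theta_j}\int_\X\big[\eta_i(x,\lambda)-\eta_j(x,\theta)\big]^2\xi(dx)\,\mathcal P_i(d\lambda).
\end{equation}
The priors may be discrete or continuous, and one-point priors give the local criterion. We write $T^*=\max_\xi T(\xi)$, assume that $T^*>0$, and put $\eff(\xi)=T(\xi)/T^*$.

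Let $\K\subset C(\X)$ be the closed convex hull of the functions
\[
x\mapsto\sum_{i,j}p_{i,j}\int_{\Theta_i}\big[\eta_i(x,\lambda)-\eta_j(x,\theta_{i,j}(\lambda))\big]^2\mathcal P_i(d\lambda),
\]
where the maps $\theta_{i,j}:\Theta_i\to\Theta_j$ are measurable. These functions are nonnegative, uniformly bounded and equicontinuous. Hence $\K$ is compact and
\begin{equation}\label{rep}
T(\xi)=\min_{\varphi\in\K}\int\varphi\,d\xi .
\end{equation}
For every nonempty closed set $S\subset\X$ the minimax theorem gives
\begin{equation}\label{dual}
\max_{\xi:\ \xi(S)=1}T(\xi)=\min_{\varphi\in\K}\max_{x\in S}\varphi(x).
\end{equation}
We call a minimizer on the right-hand side a \emph{certificate on $S$}. If $\xi$ is optimal on $S$ and $\Psi$ is a certificate, then $\Psi\le T(\xi)$ on $S$, with equality on the support of $\xi$.

For discrete priors a certificate is the function in the equivalence theorem of Dette et al. (2015, Theorem 2.1), applied with the design space $S$. It is a mixture of squared residuals of least squares fits under $\xi$. If these fits are unique, it is the usual sensitivity function. Otherwise the mixing weights are the Lagrange multipliers of the optimization on $S$.

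\section{Calculating Bayesian $T$-optimal designs}

Local maxima are taken relative to $\X$, so the endpoints may be among them.

\begin{algorithm}\label{alg}{\rm
Choose a finite nonempty set $S_0\subset\X$. For $s=0,1,\dots$ perform the following steps.
\begin{itemize}
\item[(1)] Find an optimal design $\xi_s$ on $S_s$ and a certificate $\Psi_s$ on $S_s$. Put $v_s=\max_{S_s}\Psi_s=T(\xi_s)$.
\item[(2)] If $\Psi_s\le v_s$ on $\X$, then $\xi_s$ is optimal and all later iterates are defined to equal the present one. Otherwise let $S_{s+1}$ be the union of $S_s$ and the set of all local maxima of $\Psi_s$.
\end{itemize}}
\end{algorithm}

For analytic models the sets $S_s$ are finite. If there are infinitely many local maxima we take the closure, but Remark \ref{inexact} shows that finitely many points always suffice.

The procedure differs from Algorithm 3.2 of Dette et al. (2015) in that points of weight zero stay in $S_s$. In addition, if the fits are not unique, we use a certificate on $S_s$, whereas they choose the mixture with the smallest maximum over $\X$. The results of this section hold for every choice of $\xi_s$ and $\Psi_s$ in Step (1).

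\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $n\ge1$, $0<\eps\le M$, $L=\log(eM/\eps)$ and
\[
N\ge C\,nL\min\{n,L\}.
\]
Suppose that for every $s<N$ we have $|\Psi_s-v_s|\le M$ on $\X$, and that $\Psi_s$ is uniformly within $\eps/16$ of a polynomial of degree at most $n$. Then some convex combination $\overline\Psi$ of $\Psi_0,\dots,\Psi_{N-1}$ satisfies
\[
T^*\le\max_{x\in\X}\overline\Psi(x)\le T(\xi_{N-1})+\eps .
\]
\end{thm}

Thus the functions computed during the run also provide a proof that the final design is nearly optimal.

\subsection{Polynomial models}

For polynomial models a suitable starting set removes the constant $M$. Define
\begin{equation}\label{cheb}
\mathcal C_d=\{\cos(\pi i/(4d)):\ i=0,\dots,4d\}.
\end{equation}

\begin{cor}\label{poly}
Let every $\eta_i(\cdot,\theta)$ be a polynomial of degree at most $d$, where $d\ge1$, and let $S_0\supset\mathcal C_d$. For $0<\eps\le1$ and $L=\log(e/\eps)$ we have
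\[
\eff(\xi_s)\ge1-\eps\qquad\text{whenever}\quad s\ge C\,dL\min\{d,L\}.
\]
In particular, $\eff(\xi_s)\ge1-\exp(1-s/(Cd^2))$ for all $s$. The constant $C$ is absolute.
\end{cor}

The coefficients of the models may depend nonlinearly on the parameters. The optimal design may be singular or non-unique, and its weights may be arbitrarily small. Each iteration adds at most $d+1$ points.

\subsection{Analytic and differentiable models}

\begin{cor}\label{smooth}
Let $S_0$ be arbitrary and $0<\eps\le1$. The inequality $T^*-T(\xi_s)\le\eps B^2$ holds in each of the following cases.
\begin{itemize}
\item[(a)] All functions $\eta_i(\cdot,\theta)$ are holomorphic and bounded by $B$ in a connected complex neighbourhood $U$ of $\X$, and $s\ge C_U\log^3(e/\eps)$.
\item[(b)] All functions $\eta_i(\cdot,\theta)$ have continuous derivatives of orders $0,\dots,r$ bounded by $B$, where $r\ge1$, and $s\ge C_r\,\eps^{-1/r}\log^2(e/\eps)$.
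\end{itemize}
The constants depend only on $U$ and on $r$, respectively.
\end{cor}

For a fixed analytic problem the convergence is geometric, unless possibly when the equivalence theorem can be satisfied with equality on the whole interval.

\begin{thm}\label{geom}
Let the models be as in Corollary \ref{smooth}(a), and suppose that no certificate on $\X$ is constant. Then $T^*-T(\xi_s)\le Ae^{-as}$ for all $s$, with constants $A,a>0$ which may depend on the problem and the run.
\end{thm}

\begin{rem}{\rm
Corollary \ref{smooth}(a) covers the linear, quadratic, Emax and logistic dose response models of Dette et al. (2015), for compact parameter sets on which the Emax half-effect dose and the logistic scale are positive.

Their other example involves $\exp(-\theta_3x^{\theta_4})$ on $[0,10]$, which is not analytic at zero. However, the algorithm is invariant under homeomorphisms of the design space. Substitute
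\[
x=10\,\frac{e^{A(u-1)}-e^{-2A}}{1-e^{-2A}},\qquad u\in[-1,1],
\]
where $A$ is a large multiple of $L=\log(e/\eps)$. If $\theta_4$ is bounded away from zero, replacing $x$ by $10e^{A(u-1)}$ changes the models by a small multiple of $\eps$. The resulting functions are holomorphic and uniformly bounded within distance $1/A$ of $[-1,1]$. Hence Theorem \ref{main} applies with $n=O(L^2)$, and $O(L^4)$ iterations suffice.}
\end{rem}

\subsection{Implementation}

\begin{rem}\label{inexact}{\rm
Neither step has to be exact. In Step (2) the proof of Theorem \ref{main} uses only the inclusion $S_s\subset S_{s+1}$ and the following property of $g_s=\Psi_s-v_s$.
\begin{itemize}
\item[(E)] Every connected component $I$ of $\{g_s>0\}$ with $\sup_Ig_s\ge\eps/2$ contains a point $t\in S_{s+1}$ with $g_s(t)\ge\frac12\sup_Ig_s$.
\end{itemize}
Under the assumptions of the theorem there are $O(n)$ such components, because the polynomial approximating $g_s$ crosses the level $\eps/4$ between any two of them. In Step (1) it suffices to find $\xi_s$ and $\Psi_s\in\K$ with $v_s:=\max_{S_s}\Psi_s\le T(\xi_s)+\tau$. The best of the first $N$ designs then has an error of at most $\eps+\tau$.

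The bounds of Corollary \ref{smooth} do not depend on $S_0$. Points of weight zero may therefore be deleted at the iterations $1,2,4,8,\dots$ at the price of a constant factor. The same holds for Corollary \ref{poly} if $\mathcal C_d$ is kept.

Finally, Theorem \ref{main} holds for any criterion of the form \eqref{rep} with a compact convex set $\K\subset C(\X)$, for example for maximin $T$-criteria.}
\end{rem}

A small addition to Step (2) improves the worst case. It is in the spirit of the dyadic refinement of Flinth et al. (2023).

\begin{prop}\label{mid}
Let $\pm1\in S_0$. In Step (2) insert also the midpoint of every component of $\X\setminus S_s$ on which $\Psi_s$ exceeds $v_s$ somewhere. If all $\Psi_s$ are twice differentiable with $|\Psi_s''|\le M_2$, then every design $\zeta$ with $m$ support points satisfies
\[
T(\zeta)-T(\xi_s)\le\tfrac12M_2\,4^{-\lfloor s/m\rfloor}.
\]
In the setting of Corollary \ref{poly}, this variant reaches efficiency $1-\eps$ after $O(d\log(ed/\eps))$ iterations.
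\end{prop}

\section{Examples and lower bounds}

All examples involve a single comparison, with $\eta_1=0$, so that
\begin{equation}\label{single}
T(\xi)=\min_{\theta\in\Theta}\int\eta_2(x,\theta)^2\,\xi(dx).
\end{equation}
In the three theorems below the certificate is unique at each iteration under consideration. The conclusions are therefore not caused by an unfortunate choice in Step (1). The parameter sets in the first two theorems are finite. They can be replaced by intervals, with smooth dependence on $\theta$ [see the end of Section 5.1].

\subsection{The rate for polynomial models is sharp}

\begin{thm}\label{sharp}
There is an absolute constant $c>0$ such that for every $d\ge16$ and every $0<\eps<\eps_0(d)$ the following holds. For some criterion \eqref{single}, where $\eta_2$ is a polynomial of degree at most $d$ in $x$, Algorithm \ref{alg} with $S_0=\mathcal C_d$ satisfies
\[
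\eff(\xi_s)<1-\eps\qquad\text{for all }s<c\,d^2\log(1/\eps).
\]
\end{thm}

Together with Corollary \ref{poly}, this shows that the worst-case number of iterations has the exact order $d^2\log(1/\eps)$ as $\eps\to0$.

\subsection{Inserting only the global maximum}

The \emph{one-point version} of Algorithm \ref{alg} adds only a global maximum of $\Psi_s$ in Step (2). It still retains all points and optimizes all weights.

\begin{thm}\label{onepoint}
There is an absolute constant $C$ such that for every $J\ge1$ and $d=2J+4$ the following holds. For some criterion \eqref{single}, where $\eta_2$ is a polynomial of degree $d$ in $x$ bounded by $2$ on the complex disc $|x|\le2$, the one-point version with $S_0=\mathcal C_d$ satisfies
\[
\eff(\xi_s)<1-e^{-CJ}\qquad\text{for all }s<2^J .
\]
\end{thm}

By Corollary \ref{poly}, Algorithm \ref{alg} reaches this efficiency after $O(J^3)$ iterations. For uniformly bounded analytic models, the worst case of the one-point version is thus at least a positive power of $1/\eps$, while the insertion of all local maxima needs $O(\log^3(e/\eps))$ iterations.

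\subsection{Deleting points of weight zero}

Algorithm 3.2 of Dette et al. (2015) optimizes the weights on the union of the support of $\xi_s$ and the local maxima of the sensitivity function. Their Theorem 3.3 asserts that $T(\xi_s)\to T^*$ whenever the models are continuously differentiable in the parameters. This is not true in such generality.

\begin{thm}\label{delete}
Consider \eqref{single} with $\X=\Theta=[-1,1]$ and
\[
\eta_2(x,\theta)=40+(1-\theta^2)^2-2\theta(1-\theta^2)x-3x^2+10x^4+20\theta x^5 .
\]
Start Algorithm 3.2 of Dette et al. (2015) from the one-point design at a sufficiently small $a>0$. Then the least squares fit is unique and interior at every iterate, and $\lim_{s\to\infty}\eff(\xi_s)\le(40/47)^2<3/4$.
\end{thm}

The proof in Dette et al. (2015) uses a uniform bound for the second directional derivatives of $T$. In the example there is no such bound, and the limiting design has two least squares fits. The designs reported in that paper are not affected, since they were checked with the equivalence theorem. If the points are retained, Corollary \ref{smooth} applies to the example.

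\begin{rem}{\rm
Theorem \ref{main} does not extend to a square, at least if certificates may be chosen freely. On $[0,1]^2$ take
\[
\eta_2((x,y),\theta)=2+\eps y-y^2(2y-1)^2(x-\theta)^2,\qquad\theta\in[0,1],
\]
and $S_0=\{(0,0)\}$. The only local maximum of $\eta_2(\cdot,\theta)^2$ is $(\theta,1)$. By induction, the function with $\theta=2s\sqrt\eps$ is a certificate on $S_s$ and $v_s=4$, as long as $2s\sqrt\eps\le1$. But a point with $y=1/2$ gives $T^*\ge4+2\eps$.}
\end{rem}

\section{Proofs}

We use two classical inequalities [see Borwein and Erd\'elyi (1995), Section 5.1]. By Markov's inequality, a polynomial $P$ of degree at most $k$ satisfies $\|P'\|\le2k^2\|P\|/\delta$ in the supremum norm of an interval of length $\delta$. By Bernstein's inequality, a trigonometric polynomial $G$ of degree at most $n$ satisfies $\|G'\|\le n\|G\|$ on $\mathbb R$. The letters $c$ and $C$ denote positive constants which may change from line to line.

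\subsection{Auxiliary results}

\begin{lemma}\label{markov}
Let $P$ be a polynomial of degree at most $k$, where $k\ge1$, and let $h,\delta>0$. If $|P|\le2h$ on $[t-\delta,t]$, and $|P(r)-P(t)|\ge h/4$ for some $r>t$, then $r-t\ge\delta/(32k^2)$.
\end{lemma}

\noindent{\bf Proof.} Suppose that $r-t<\delta/(32k^2)$, and let $B$ be the maximum of $|P|$ on $[t-\delta,r]$. Markov's inequality gives $|P(x)-P(t)|\le B/16$ on $[t,r]$. Hence $B\le2h+B/16$, so that $B<4h$ and $|P(r)-P(t)|<h/4$. This is a contradiction. \hfill$\Box$

\medskip
The next result is the core of the paper. It makes no reference to an optimality criterion.

\begin{prop}\label{core}
Let $n,\eps,M,L$ be as in Theorem \ref{main}, and let $S_0\subset\dots\subset S_N\subset\X$. For $s<N$ let $g_s$ be a continuous function which satisfies $|g_s|\le M$ on $\X$, $g_s\le0$ on $S_s$, and condition {\rm(E)}. Assume that $g_s$ is within $\eps/16$ of a polynomial $q_s$ of degree at most $n$. If there is a design $\zeta$ with
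\[
\int g_s\,d\zeta\ge\eps\qquad\text{for all }s<N,
\]
then $N\le C\,nL\min\{n,L\}$ with an absolute constant $C$.
\end{prop}

\noindent{\bf Proof.} {\it Step 1: one point for each iteration.} By Carath\'eodory's theorem there is a design $\zeta'$, supported on a set $Y$ of at most $n+1$ points, whose first $n$ moments equal those of $\zeta$. Then $\int g_s\,d\zeta'\ge7\eps/8$. Hence $g_s(y_s)\ge7\eps/8$ for some $y_s\in Y$.

Let $h\ge7\eps/8$ be the supremum of $g_s$ on the component of $\{g_s>0\}$ containing $y_s$. By (E) this component contains a point $t_s\in S_{s+1}$ with $g_s(t_s)\ge h/2$. The segment between $y_s$ and $t_s$ does not meet $S_s$. Since $|g_s-q_s|\le h/14$, we have
\begin{equation}\label{drop}
|q_s|\le2h\ \text{ between $y_s$ and $t_s$},\qquad q_s(t_s)-q_s(r)\ge h/3\ \text{ for } r\in S_s .
\end{equation}
From now on we identify $x=\cos u$ with the angle $u\in[0,\pi]$ and measure distances in $u$. The trigonometric polynomial $G(u)=q_s(\cos u)$ satisfies $|G^{(k)}|\le2Mn^k$ for all $k\ge0$.

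\smallskip
{\it Step 2: separation.} Put $J=\lceil L\rceil+3$ and
\[
\delta_j=e^{-j}/n,\qquad k_j=\min\{n,\lceil J/j\rceil\},\qquad j=1,\dots,J.
\]
We claim that
\begin{equation}\label{sep}
|t_s-y_s|\ge\delta_j\quad\Longrightarrow\quad\mathrm{dist}(t_s,S_s)\ge\frac{\delta_j}{128\,k_j^2}.
\end{equation}
Write $t,\delta,k$ for $t_s,\delta_j,k_j$. By reflection we may assume that $y_s\le t-\delta$. Then $[t-\delta,t]$ does not meet $S_s$, and it suffices to consider $r\in S_s\cap(t,t+\delta]$.

Suppose first that $k=\lceil J/j\rceil$, and let $P$ be the Taylor polynomial of $G$ at $t$ of degree $k$. On $[t-\delta,t+\delta]$,
\[
|G-P|\le2M(n\delta)^{k+1}\le2Me^{-J}\le2e^{-4}\eps\le h/12 .
\]
As $|G|\le15h/14$ on $[t-\delta,t]$, we have $|P|\le2h$ there. Moreover $P(t)-P(r)\ge h/4$ by \eqref{drop}. Lemma \ref{markov} gives \eqref{sep}.

Suppose next that $k=n$. We apply Lemma \ref{markov}, after a reflection, to $q_s$ in the original variable and obtain
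\begin{equation}\label{sin}
\int_t^r\sin u\,du\ge\frac1{32n^2}\int_{t-\delta}^t\sin w\,dw .
\end{equation}
The sine is concave and nonnegative on $[0,\pi]$. Therefore $\sin w\ge\frac{w-t+\delta}{2\delta}\sin u$ for $w\in[t-\delta,t]$ and $u\in[t,r]$. The last integral in \eqref{sin} is thus at least $\frac\delta4\max_{[t,r]}\sin$, and \eqref{sep} follows again.

In addition, \eqref{drop} and $|G'|\le2Mn$ show that for every $s$
\begin{equation}\label{sep2}
\mathrm{dist}(t_s,S_s)\ge\frac{h}{6Mn}\ge\delta_J .
\end{equation}

\smallskip
{\it Step 3: counting.} Assign iteration $s$ to class $j\le J$ if $j$ is the smallest index with $|t_s-y_s|\ge\delta_j$, and to class $J+1$ if there is no such index. We have $t_{s'}\in S_s$ for $s'<s$. By \eqref{sep}, the points $t_s$ of a class $j\le J$ are therefore at mutual distances of at least $\delta_j/(128k_j^2)$.

The points of class $1$ lie in $[0,\pi]$, so their number is at most $Cnk_1^2$. For $2\le j\le J$ the points of class $j$ lie within distance $e\delta_j$ of $Y$, so their number is at most $C|Y|k_j^2$. By \eqref{sep2}, class $J+1$ has at most $2|Y|$ members. Consequently
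\[
N\le Cn\sum_{j=1}^J\min\{n,2J/j\}^2\le CnJ\min\{n,J\}.
\]
For $n\ge J$ the last inequality follows from $\sum j^{-2}<\infty$, and for $n<J$ by splitting the sum at $j=J/n$. Since $J\le5L$, the proof is complete. \hfill$\Box$

\medskip
For the lower bounds we need a device which forces the algorithm to follow a prescribed sequence of certificates.

\begin{lemma}\label{script}
Let $g_0,\dots,g_{N-1}$ be nonconstant polynomials with $|g_s|\le1/2$ on $\X$. Starting from $S_0$, let $S_{s+1}$ arise from $S_s$ by adding all local maxima of $g_s$. (For the one-point version add the global maximum, which is assumed to be unique.) Suppose that the following conditions hold.
\begin{itemize}
\item[(a)] $g_s\le0$ on $S_s$, and all $g_s$ vanish at a common point $x_0\in S_0$.
\item[(b)] For every $1\le s<N$, the set $\{0,\dots,s-1\}$ can be partitioned into blocks $B$ of consecutive integers, with points $z_B\in S_s$, such that $g_r(z_B)>0$ for $r\in B$ and $g_r(z_B)=0$ for $\max B<r\le s$.
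\item[(c)] Some design $\zeta$ satisfies $\int g_s\,d\zeta\ge\gamma>0$ for all $s$.
\end{itemize}
Then there are $\tau_0,\dots,\tau_{N-1}\in(0,\gamma/2]$ such that, for the criterion \eqref{single} with
\[
\Theta=\{0,\dots,N-1\},\qquad\eta_2(x,\theta)=1+\tau_\theta+g_\theta(x),
\]
the only certificate on $S_s$ is $\eta_2(\cdot,s)^2$. The algorithm generates the sets $S_s$, and $\eff(\xi_s)\le1-\gamma/3$ for all $s<N$.
\end{lemma}

\noindent{\bf Proof.} Put $\varphi_r=\eta_2(\cdot,r)^2$ and $\tilde g_r=\min\{g_r,3g_r\}$. Since $\tau_r\le1/4$,
\[
\varphi_r=(1+\tau_r)^2+g_r(2+2\tau_r+g_r)\ge(1+\tau_r)^2+\tilde g_r .
\]
For $s\ge1$ let $\zeta_s$ be a design on the points $z_B$ whose weights decrease sufficiently fast from each block to the next. If $r\in B$, then $\tilde g_r$ is positive at $z_B$ and vanishes at the points of all earlier blocks. Hence there is $\beta>0$ with $\int\tilde g_r\,d\zeta_s\ge\beta$ for all $r<s<N$. Choose
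\[
\tau_{s+1}=(1+3/\beta)\tau_s,\qquad0<\tau_{N-1}\le\min\{\gamma/2,\beta/3\}.
\]
Let $\xi$ be the mixture of $\zeta_s$, with weight $\alpha=3\tau_s/\beta$, and the point mass at $x_0$. For $s=0$ let $\xi$ be this point mass. Then
\[
\int\varphi_s\,d\xi=(1+\tau_s)^2=\max_{S_s}\varphi_s .
\]
For $r<s$ we have $\int\varphi_r\,d\xi>1+3\tau_s>(1+\tau_s)^2$. For $r>s$ we have
\[
\int\varphi_r\,d\xi-(1+\tau_s)^2\ge2(\tau_r-\tau_s)-3\alpha/2>0 .
\]
Thus $\xi$ is optimal on $S_s$, with value $(1+\tau_s)^2$. A certificate on $S_s$ is a mixture of the $\varphi_r$ whose integral with respect to $\xi$ equals this value, so it must be $\varphi_s$. The functions $\varphi_s$ and $g_s$ have the same local and global maxima. Finally, Jensen's inequality gives $T(\zeta)\ge(1+\gamma)^2$. Hence $\eff(\xi_s)\le(1+\gamma/2)/(1+\gamma)\le1-\gamma/3$. \hfill$\Box$

\medskip
The parameter set in Lemma \ref{script} can be enlarged to $[-\frac12,N-\frac12]$. Let $\psi$ be a smooth function with values in $[0,1]$ and support in $(-\frac12,\frac12)$, which equals one only at zero. Put $\eta_2(x,\theta)=2-\sum_r\psi(\theta-r)\{2-\eta_2(x,r)\}$. Each new function is strictly larger on $\X$ than one of the old ones, so neither the criterion nor the certificates change.

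\subsection{Proofs of the results in Section 3}

{\bf Proof of Theorem \ref{main}.} The functions $g_s=\Psi_s-v_s$ are nonpositive on $S_s$. They satisfy (E), because $g_s$ attains its supremum on each component of $\{g_s>0\}$ at a local maximum. If $N$ exceeds the bound in Proposition \ref{core}, then $\min_{s<N}\int g_s\,d\zeta<\eps$ for every design $\zeta$. By the minimax theorem there are convex weights $\alpha_s$ with $\sum_s\alpha_sg_s\le\eps$ on $\X$. The function $\overline\Psi=\sum_s\alpha_s\Psi_s$ belongs to $\K$, so that
\[
T^*\le\max_\X\overline\Psi\le\max_{s<N}v_s+\eps .
\]
Up to this point the optimality of $\xi_s$ and $\Psi_s$ has not been used, which proves the statement on inexact steps in Remark \ref{inexact}. For exact steps $v_s=T(\xi_s)$ is nondecreasing, and the theorem follows. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Corollary \ref{poly}.} The certificates are nonnegative polynomials of degree at most $n=2d$, and $\Psi_s\le v_s\le T^*$ on $\mathcal C_d$. Every angle in $[0,\pi]$ is within $\pi/(4n)$ of one of the angles in \eqref{cheb}. Bernstein's inequality gives $\|\Psi_s\|\le T^*+\frac\pi4\|\Psi_s\|$, and hence $0\le\Psi_s\le5T^*$. Apply Theorem \ref{main} with $M=5T^*$ and accuracy $\eps T^*$. \hfill$\Box$

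\bigskip
\noindent{\bf Proof of Corollary \ref{smooth}.} We may take $B=1$ and $M=4$. In case (a) all functions in $\K$ are holomorphic and bounded by $4$ on $U$, by Montel's theorem. By Bernstein's approximation theorem, their distance from the polynomials of degree $n$ is at most $C_Ue^{-c_Un}$. In case (b) Jackson's theorem gives the bound $C_rn^{-r}$ for the functions generating $\K$, and this bound passes to the closed convex hull. For both theorems see DeVore and Lorentz (1993), Chapter 7. Apply Theorem \ref{main} with $n=O(\log(e/\eps))$ and $n=O(\eps^{-1/r})$, respectively. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{geom}.} A certificate on $\X$ is analytic and not constant, so an optimal design $\xi^*$ has a finite support $Y$. The closure of $\{g_s:s\ge0\}$ under locally uniform convergence in $U$ is compact. It does not contain the zero function. Indeed, since $v_s\to T^*$ by Corollary \ref{smooth}, the constant $T^*$ would otherwise belong to $\K$ and be a certificate on $\X$. By compactness there are $k\ge1$ and $c>0$ such that
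\[
\max_{0\le i\le k}|g_s^{(i)}(t)|\ge c\qquad\text{for all }s\text{ and all }t\in\X .
\]
Let $P$ be the Taylor polynomial of $g_s$ at $t$ of degree $k$, and let $\delta$ be small. By the equivalence of norms on the polynomials of degree $k$, we have $\max|P|\ge c\delta^k$ on each of the intervals $[t-\delta,t]$ and $[t,t+\delta]$. On their union, $|g_s-P|\le C\delta^{k+1}$. Hence there is $\delta_1>0$ such that, if $\delta\le\delta_1$ and $|g_s|\le h$ on one of the two intervals, then $|g_s-P|\le h/12$ on both.

Now suppose that $T^*-v_{N-1}\ge\eps$, where $0<\eps\le1$. Then $\int g_s\,d\xi^*\ge\eps$ for all $s<N$. Choose $y_s\in Y$ and $t_s$ as in Step 1 of the proof of Proposition \ref{core}, measure distances in $x$, and put $\delta_j=\delta_1e^{1-j}$. Lemma \ref{markov} gives \eqref{sep} with $k_j=k$ for all $j$. The $g_s$ are uniformly Lipschitz, so $\mathrm{dist}(t_s,S_s)\ge c\eps\ge\delta_J$ for some $J=O(\log(e/\eps))$. In Step 3 each of the $J+1$ classes now has a bounded number of members. Thus $N\le C\log(e/\eps)$, which is the assertion. \hfill$\Box$

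\bigskip
\noindent{\bf Proof of Proposition \ref{mid}.} Let $\eps=T(\zeta)-T(\xi_s)>0$. For each $r\le s$ some support point $y_r$ of $\zeta$ satisfies $g_r(y_r)\ge\eps$. If the component of $\X\setminus S_r$ containing $y_r$ has length $\ell$, then $\eps\le M_2\ell^2/8$, because $g_r\le0$ at its endpoints. This component is bisected in iteration $r$. Some point occurs at least $\lfloor s/m\rfloor+1$ times among $y_0,\dots,y_s$, and at its last occurrence $\ell\le2\cdot2^{-\lfloor s/m\rfloor}$. This proves the first assertion. In the polynomial case there is an optimal design with $m\le2d+1$ points by Carath\'eodory's theorem, and Markov's inequality allows $M_2=5(2d)^4T^*$. \hfill$\Box$

\subsection{Proofs of the results in Section 4}

{\bf Proof of Theorem \ref{sharp}.} We construct $m=\lfloor d/8\rfloor$ phases. In each phase an interval of violation shrinks by a factor $1-O(d^{-2})$ per iteration.

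\smallskip
{\it Step 1: a polynomial with its maximum close to a zero.} Let $k=\lfloor d/4\rfloor\ge4$, let $\Lambda$ be the Legendre polynomial of degree $k$ on $[0,1]$, and let $u^*$ be its largest zero. Bruns' inequality [see Szeg\H o (1975), Theorem 6.21.2] gives
\[
u^*\ge\cos^2\frac{\pi}{2k+1}>1-\frac3{k^2}.
\]
For $P(u)=\Lambda(u)/(u-u^*)$ we have $\int_0^1(u-u^*)P(u)^2du=0$ by orthogonality. Adding a small positive constant to $P^2$, we obtain a polynomial $K>0$ with $t=\int_0^1uK\,du/\int_0^1K\,du>1-3/k^2$. Define
\[
q(u)=\int_0^u(t-w)K(w)\,dw .
\]
This polynomial has degree $2k$. It is positive on $(0,1)$, negative outside $[0,1]$, and $q'>0$ on $[0,1-3/k^2]$.

\smallskip
{\it Step 2: the sequence $(g_s)$.} Let $x_0=-1$. Fix distinct points $l_1,\dots,l_m\in\X\setminus\mathcal C_d$, and a small $\delta_0>0$ such that the intervals $[l_i,l_i+\delta_0]$ are disjoint and do not meet $\mathcal C_d$. In Steps 2 and 3 constants may depend on $d$, but not on the large integer $R$. Put
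\[
\Delta=\delta_0(1-3/k^2)^R,\qquad\rho=\Delta^{2k}.
\]
Suppose that the phases $a<i$ have produced points $z_a\in(l_a,l_a+2\rho)$, and put
\[
W_i(x)=\kappa\,(x-x_0)^2\prod_{a<i}(x-z_a)^2\prod_{a>i}(x-l_a)^4 .
\]
Phase $i$ begins with the $R$ polynomials
\begin{equation}\label{crawl}
\delta_b^{2k}\,q\Big(\frac{x-l_i}{\delta_b}\Big)W_i(x),\qquad b=0,\dots,R-1,
\end{equation}
where $l_i+\delta_{b+1}$ is defined as the leftmost local maximum of \eqref{crawl} in $(l_i,l_i+\delta_b)$. It ends with the polynomial
\begin{equation}\label{last}
(x-l_i)(l_i+2\rho-x)(x-l_i-\delta_R)^2\,W_i(x),
\end{equation}
and $z_i$ is a point where \eqref{last} is maximal on $(l_i,l_i+2\rho)$. Listing the phases in order gives $g_0,\dots,g_{N-1}$ with $N=m(R+1)$. The degrees are at most $2k+2+4(m-1)\le d$. The coefficients are bounded, so $|g_s|\le1/2$ for a suitable constant $\kappa>0$.

If $\delta_0$ is small enough, the following two statements hold. First, $W_i'/W_i$ is bounded on $[l_i,l_i+\delta_0]$. With $u=(x-l_i)/\delta_b$, the derivative of \eqref{crawl} has the sign of $q'(u)+\delta_bq(u)W_i'/W_i$, which is positive for $0\le u\le1-3/k^2$. Hence
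\[
\delta_{b+1}\ge(1-3/k^2)\delta_b,\qquad\delta_R\ge\Delta>2\rho .
\]
Secondly, for $a>i$ a polynomial of phase $i$ has the form $-(x-l_a)^4V(x)$, where $V>0$ near $l_a$. All complex zeros of $V$ lie within $O(\delta_0)$ of $x_0$ or of the other points $l_{a'}$. Thus $V'/V$ is bounded near $l_a$, and the polynomial is strictly decreasing on $[l_a,l_a+\delta_0]$.

\smallskip
{\it Step 3: the conditions of Lemma \ref{script}.} The polynomial \eqref{crawl} is positive exactly on $(l_i,l_i+\delta_b)$, and \eqref{last} exactly on $(l_i,l_i+2\rho)$. These intervals do not meet $\mathcal C_d$. By the definition of $\delta_{b+1}$ and the second statement above, they contain no local maximum of an earlier polynomial. This gives (a).

For (b), take each completed phase $a$ as a block, with the point $z_a$. The earlier members of the current phase, if there are any, form one more block. Its point is $l_i+\delta_b$ if the current polynomial is \eqref{crawl}, and $l_i+\delta_R$ if it is \eqref{last}.

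For (c), let $\zeta$ be uniform on $z_1,\dots,z_m$. As $R\to\infty$ we have $\rho/\Delta\to0$, and therefore $z_i-l_i=\rho(1+o(1))$. At $z_i$ the polynomial \eqref{crawl} is at least $c\Delta^{2k-1}\rho$, and \eqref{last} is at least $c\Delta^2\rho^2$. Both bounds are at least $c\rho^3$. The polynomials of phase $i$ vanish at $z_a$ for $a<i$ and are at least $-C\rho^4$ at $z_a$ for $a>i$. Hence (c) holds with $\gamma=c\rho^3$ for large $R$.

\smallskip
{\it Step 4: conclusion.} Since $-\log(1-3/k^2)\le4/k^2$, Lemma \ref{script} gives
\[
1-\eff(\xi_s)\ge c_d\,e^{-24R/k}\qquad\text{for all }s<m(R+1),
\]
where $c_d>0$ depends only on $d$. Take $R=\lfloor(k/25)\log(1/\eps)\rfloor$. For small $\eps$ the right-hand side exceeds $\eps$, and $m(R+1)\ge(mk/25)\log(1/\eps)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{onepoint}.} We build a binary counter, an idea familiar from lower bounds for the simplex method [see Klee and Minty (1972)]. An exponential lower bound for the cutting plane method with a high-dimensional family of constraints can be found in Nesterov (2004), Section 3.3.2. All constants below are absolute.

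The interval $[0,1/2]$ contains at least $J+1$ consecutive gaps of $\mathcal C_d$, each of length at least $1/(2d)$. Let $c_0<\dots<c_J$ be their midpoints, and put
\[
\ell=\frac1{100d^2},\qquad A_a=(c_a+1)^2\prod_{a'\ne a}(c_a-c_{a'})^2,\qquad\rho_a^2=\frac{\kappa\,2^a}{A_a}.
\]
We have $A_a\ge\{a!\,(J-a)!/(2d)^J\}^2\ge e^{-CJ}$. Hence we can choose $\kappa=e^{-C'J}$ such that $\rho_a\le\ell\,2^{-J}$ for all $a$. For $1\le a\le J$ choose disjoint open intervals $I_{a,w}\subset[c_a-\ell,c_a+\ell]$ of length $2\rho_a$, indexed by $w\in\{0,1\}^{a-1}$. For $a=0$ choose one such interval, indexed by the empty word.

Let $s<2^J$ have the binary digits $b_1,\dots,b_J$, the most significant first. Put $b_0=0$ and $w_a=(b_1,\dots,b_{a-1})$, where $w_0$ and $w_1$ are empty. Define recursively in $s$
\[
g_s(x)=-\tfrac12\,3^{-d}(x+1)^2\prod_{a=0}^Jf_a(x).
\]
If $b_a=0$, then $f_a$ is the monic quadratic vanishing at the endpoints of $I_{a,w_a}$. If $b_a=1$, then $f_a(x)=(x-z_{a,w_a})^2$. Here $z_{a,w}$ is the global maximum of the earlier polynomial with the digits $(w,0,1,\dots,1)$.

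We check by induction that $z_{a,w}$ is unique and belongs to $I_{a,w}$. The polynomial $g_s$ is positive exactly on the intervals $I_{a,w_a}$ with $b_a=0$. For $|x-c_a|\le\ell$, each linear factor of $(x+1)^2\prod_{a'\ne a}f_{a'}(x)$ differs from the corresponding factor of $A_a$ by a relative error of at most $4\ell d=0.04/d$. The maximum of $g_s$ on $I_{a,w_a}$, and also its value at the midpoint, therefore equal $\frac123^{-d}\kappa2^a$ up to a factor between $e^{-0.05}$ and $e^{0.05}$. So the global maximum lies in the interval belonging to the last zero digit. It is unique, since a polynomial with only real zeros has one critical point between consecutive distinct zeros.

All zeros of $g_s$ lie in $[-1,1]$, so $|g_s|\le1/2$ on the disc $|x|\le2$. We now verify the conditions of Lemma \ref{script} with $x_0=-1$.

The set $S_s$ consists of $\mathcal C_d$ and of those $z_{a,w}$, $a\ge1$, for which the number with the digits $(w,0,1,\dots,1)$ is less than $s$. If $b_a=0$, it contains no point of $I_{a,w_a}$. This gives (a). For each $a$ with $b_a=1$, the numbers whose digits begin with $(w_a,0)$ form a block, to which we assign the point $z_{a,w_a}$. These blocks partition $\{0,\dots,s-1\}$. All later numbers up to $s$ begin with $(w_a,1)$, so their polynomials vanish at this point. This gives (b). Condition (c) holds with $\gamma\ge e^{-CJ}$ for the point mass at the midpoint of the interval with $a=0$. The theorem follows from Lemma \ref{script}, after enlarging $C$. \hfill$\Box$

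\bigskip
\noindent{\bf Proof of Theorem \ref{delete}.} The iterates will zigzag towards a point of nondifferentiability, as in the example of Wolfe (1975) for steepest descent. Write $\eta_2=40+q$. Since $|q|\le36$, the function $\eta_2^2$ is a strictly increasing function of $q$. Note that $q(-x,-\theta)=q(x,\theta)$.

Consider the one-point design at a small $a>0$. With $\sigma=1-\theta^2$, its least squares fit minimizes
\[
\sigma^2-2\theta\sigma a+20\theta a^5 .
\]
For $\theta\le0$ this is at least $-20a^5$, whereas for $\theta=\sqrt{1-a}$ it is $-a^2+O(a^3)$. Hence every minimizer satisfies $\theta>0$ and $\sigma\le2a$. In this range the expression is strictly convex as a function of $\sigma$. So the fit $\theta_a$ is unique and interior, and $1-\theta_a^2=a+O(a^2)$.

As $a\to0$, the function $q(\cdot,\theta_a)$ converges with two derivatives to $-3x^2+10x^4+20x^5$. The derivative of this limit is $-x(6-40x^2-100x^3)$. The second factor is positive on $[-1,0]$ and has exactly one zero in $(0,1]$, which is simple and smaller than $1$. For small $a$ the local maxima of $q(\cdot,\theta_a)$ are therefore the endpoint $1$ and one point $a'$ near zero. The equation $\partial_xq(a',\theta_a)=0$ gives
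\[
a'=-a/3+O(a^2).
\]
The algorithm now optimizes the weights on $\{a,a',1\}$. By symmetry the one-point design at $a'$ has a unique fit $\theta'$, which is close to $-1$ and satisfies $\theta'(1-\theta'^2)=a'+O(a^2)$. Consequently
\[
q(a',\theta')=-\tfrac49a^2+O(a^3),\qquad q(a,\theta')=-\tfrac{20}9a^2+O(a^3),\qquad q(1,\theta')=-13+O(a).
\]
Every design $\xi$ on $\{a,a',1\}$ thus satisfies
\[
T(\xi)\le\int\eta_2(x,\theta')^2\xi(dx)\le\eta_2(a',\theta')^2,
\]
with equality throughout exactly for the one-point design at $a'$. This is the next iterate, and the points $a$ and $1$ are deleted.

By symmetry the argument can be repeated. The iterates are one-point designs whose support points tend to zero, and $T(\xi_s)\to40^2$. On the other hand,
\[
\tfrac12\{q(1,\theta)+q(-1,\theta)\}=(1-\theta^2)^2+7\ge7 .
\]
By Jensen's inequality, the design with equal weights at $-1$ and $1$ has a criterion value of at least $47^2$. \hfill$\Box$

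\end{document}
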